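# Correlation at most halves the value of Search and Rescue on a poset

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Search and Rescue games of Brethouwer and Fokkink, Searcher looks for one Hider in a finite poset. She may skip locations and is stopped by her first failure. We ask how much she can lose if the failures have an arbitrary joint distribution, known to both players. We prove that both the ordered and the chained game keep at least half of the value that they have for independent failures with the same marginals. The constant $1/2$ is best possible for the chained game. For the ordered game, the worst relative loss tends to zero as the sum of the odds of failure tends to infinity.

## 1. Introduction

In a Search and Rescue game, Hider picks one of finitely many locations and Searcher inspects locations one by one. Each inspection may fail, and a failure ends the operation. Searcher maximizes the probability of a rescue and Hider minimizes it. Lidbetter [8] introduced the game and solved it on an unordered set and on a tree. It has since been studied on cycles [9], and extended to polymatroid games [6] and quiz show games [10]. In these papers the locations fail independently.

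Brethouwer and Fokkink [3] placed the game on a poset and allowed correlated failures. In their *ordered* game (OSR) Searcher may not visit a location below one that she has searched. In their *chained* game (CSR) she has to move up at every step. For correlated failures they solved special cases and gave bounds that assume either positive or negative correlation.

Correlation can hurt Searcher. Take two unordered locations that each succeed with probability $1/2$. If they are independent, the OSR game has value $3/8$. If exactly one of them succeeds, a second inspection is useless and the value is $1/4$.

How bad can this get? If a planner computes the value as though the locations were independent, by what factor can that number be too optimistic? This question does not appear to have been asked. The only earlier lower bound we know that holds for all distributions comes from inspecting a single location [3, Section 4], and it can be smaller than the independent value by a factor proportional to the number of locations.

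We show that the factor is at most two, for both games, every poset and every joint distribution. For the CSR game no smaller factor will do. For the OSR game we also prove that independence is asymptotically the worst case when the sum of the odds of failure is large.

Comparing a joint distribution with the product of its marginals is the idea behind the *price of correlations* of Agrawal, Ding, Saberi and Ye [2]. Their bounds compare the two expectations for a fixed decision. That is not possible here, since correlation can reduce the payoff of a fixed search to zero. Searcher has to adapt by skipping locations. There is also a resemblance to prophet inequalities. These admit no constant under arbitrary correlation [7], although they do under pairwise independence [4, 5].

Section 2 fixes notation. Section 3 treats the OSR game, first on an unordered set and then on any poset. Section 4 proves the factor two, and Section 5 discusses its scope.

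## 2. Definitions and notation

We follow [3]. Let $X$ be a finite poset with a Bernoulli random variable $\beta_x$ for each $x\in X$. Both players know the joint distribution, but not the outcome. We write $Pr(S)$ for the probability that $\beta_x=1$ for all $x\in S$, and we put
$$p_x=Pr(\{x\}),\qquad q_x=1-p_x,\qquad o_x=q_x/p_x .$$
We always assume $p_x>0$. The sum of the odds $o_x$ over $S$ is $O_S$, and the sum of the $q_x$ is $Q_S$.

A *search* is a sequence $\sigma$ of distinct locations. In the OSR game we require that $\sigma(i)<\sigma(j)$ implies $i<j$. In the CSR game we require that $i<j$ implies $\sigma(i)<\sigma(j)$. In both games *a subsequence of a search is a search*. If Hider is at $h=\sigma(k)$, the payoff is
$$\Pi(\sigma,h)=Pr(\{\sigma(1),\dots,\sigma(k)\}).$$
The payoff is zero if $h$ does not occur in $\sigma$. For weights $y_x\ge0$ we call $\sum_h y_h\Pi(\sigma,h)$ the *reward* of $\sigma$, and we write $y(S)=\sum_{x\in S}y_x$.

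The value of the game is $V$. The value of the same game for independent variables with the same $p_x$ is $V_{\rm ind}$. Inspecting a single location, chosen with probability proportional to $1/p_x$, gives $V\ge 1/(|X|+O_X)>0$. For the OSR game with $O_X>0$ it is shown in [3, Lemma 2] that
$$\frac1{1+O_X}\le V_{\rm ind}\le\frac{1-\prod_x p_x}{O_X}.\tag{1}$$

## 3. Ordered Search and Rescue

In this section we consider the OSR game with an arbitrary joint distribution.

**Unordered $X$.** Let $R=\{x:\beta_x=1\}$ and $F=X\setminus R$. Suppose first that $R$ is a uniformly random subset of size $r\geq1$ of the $n$ locations. If Hider hides uniformly, then no search rescues him with probability greater than
$$\frac1n\cdot\frac r{n-r+1}=\frac1{O_X+n/r}.$$
We show that no distribution with these marginals is worse. The proof borrows from Lidbetter's solution of the game with several targets [8]: select a subset with probability proportional to a product of weights, and search its complement in random order.

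**Lemma 1.** *Let $X$ be unordered, let all $y_x>0$, and let $\Phi$ be the largest reward of a search. Then*
$$\sum_x p_xy_x\le(1+Q_X)\,\Phi .$$

*Proof.* Write $M=\sum_xp_xy_x$ and $n=|X|$. Fix a set $T$ of size $k$. Given $R$, a search of $X\setminus T$ in uniformly random order collects
$$g_T=\frac{y(R\setminus T)}{1+|F\setminus T|}$$
on average. If we first search $h\in T$, we collect $\beta_h(y_h+g_T)$. Since $|R\cap T|=k-|F|+|F\setminus T|$,
$$\sum_{h\in T}\beta_h(y_h+g_T)=y(R)+(k-1-|F|)\,g_T .$$
Each term on the left has expectation at most $\Phi$, and so does $g_T$. For $\theta\in\{0,1\}$ we get
$$(k+\theta)\Phi\ge M+\mathbb E\big[(k+\theta-1-|F|)\,g_T\big].\tag{2}$$

Let $e_k$ be the $k$-th elementary symmetric polynomial in the $y_x$, and put $\tau_k=e_{k+1}/e_k$ for $0\le k\le n$. Choose $T$ with probability $\prod_{x\in T}y_x/e_k$. The average of $g_T$ is
$$\bar g=\frac1{e_k}\sum_{|T'|=k+1}\frac{|R\cap T'|}{1+|F\setminus T'|}\prod_{x\in T'}y_x .$$
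In each fraction under the sum, the numerator minus the denominator equals $k-|F|$. So $\bar g\ge\tau_k$ if $|F|\le k$, and $\bar g\le\tau_k$ if $|F|\ge k$. Averaging (2) therefore gives
$$(k+\theta)\Phi\ge M+(k+\theta-1-Q_X)\,\tau_k .$$
In particular, for $1\le k\le n$ the inequality
$$k\Phi\ge M+(k-1-Q_X)\,\tau\tag{3}$$
holds for $\tau=\tau_k$ and for $\tau=\tau_{k-1}$, and hence for all $\tau$ between them. Since $\tau_0=y(X)\ge\Phi\ge0=\tau_n$, there is a $k$ for which we may take $\tau=\Phi$ in (3). This proves the lemma. ∎

**Theorem 2.** *For every joint distribution, the OSR game on an unordered $X$ satisfies*
$$V\ge\frac1{O_X+\max_x 1/p_x}.$$
*Equality holds if $R$ is uniformly distributed over the subsets of a fixed positive size.*

*Proof.* Let $y$ be optimal for Hider and let $S=\{x:y_x>Vo_x\}$. Lemma 1, applied to $S$, gives $\sum_{x\in S}p_x(y_x-Vo_x)\le V$. Hence
$$1-VO_X\le\sum_{x\in S}(y_x-Vo_x)\le V\max_x 1/p_x .$$
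The case of equality is the example above. ∎

**General $X$.** On a poset Searcher cannot shuffle the locations. She can still skip them at random, a standard device in contention resolution (see [5]).

**Theorem 3.** *For every poset with $O_X\ge1$ and every joint distribution, the OSR game satisfies*
$$V\ge\frac1{(1+\sqrt{O_X})^2}\ge\frac{V_{\rm ind}}{(1+O_X^{-1/2})^2}.$$

*Proof.* Number the locations $1,\dots,n$ along a linear extension and let $y$ be optimal for Hider. Put $s=\sqrt{O_X}$ and $\alpha=2/(1+s)\le1$. Searcher starts by searching $i$ with probability $y_i$. She then searches each later location independently with probability $\alpha$.

Given the $\beta_x$, let $f_h$ be the probability that she has started and has not been stopped after passing $h$. Then $f_0=0$ and
$$f_h=f_{h-1}+\beta_hy_h-(1-\beta_h)\alpha f_{h-1}.$$
Her payoff is $W=\mathbb E\sum_h\beta_hy_h(y_h+\alpha f_{h-1})$, and $W\le V$. Summing
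$$f_h^2-f_{h-1}^2=\beta_h(2y_hf_{h-1}+y_h^2)-(1-\beta_h)\alpha(2-\alpha)f_{h-1}^2$$
over $h$ turns this payoff into a sum of squares:
$$\Big(1+\frac1s\Big)W=\mathbb E\Big[\sum_h\beta_hy_h^2+\sum_h(1-\beta_h)(\alpha f_{h-1})^2+\frac{f_n^2}s\Big].$$
Summing the recursion itself and using $p_h(1+o_h)=1$ gives
$$1=\mathbb E\Big[\sum_h\beta_ho_hy_h+\sum_h(1-\beta_h)\alpha f_{h-1}+f_n\Big].$$
Since $p_ho_h^2+q_h=o_h$, the Cauchy–Schwarz inequality yields
$$1\le(1+1/s)\,W\,(O_X+s)=(1+s)^2W.$$
This is the first inequality. The second follows from (1). ∎

## 4. The price of correlation

We now consider both games. In the CSR game the loss need not vanish as the poset grows.

**The CSR game on a star.** Let $X$ consist of $N\ge2$ incomparable locations below one location $*$. This poset is analyzed in [3] when $*$ is independent of the rest. Give the lower locations success probability $p=1-1/N$, and give $*$ success probability $1/N$. Under independence, the search $(u,*)$ with $u$ uniformly random rescues from every location with probability $p/N$. So $V_{\rm ind}\ge p/N$.

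Now let each lower location succeed exactly when $*$ fails. For the weights $y_x=1/p_x$ every chain has reward at most one, so $V\le1/(N/p+N)$. Therefore
$$\frac V{V_{\rm ind}}\le\frac N{2N-1},$$
which tends to $1/2$.

**Skipping locations in a given search.** To show that nothing is worse, fix a sequence of locations $1,\dots,n$ with weights $y_i\ge0$. Let $(\Omega,\mathbb P)$ be the probability space and $B_i=\{\beta_i=1\}$. For an event $E$ define
$$\Phi_k(E)=\max_{S\subseteq\{k,\dots,n\}}\ \sum_{h\in S}y_h\,\mathbb P\Big(E\cap\bigcap_{i\in S,\,i\le h}B_i\Big),\qquad \Phi_{n+1}=0 .$$
This is the best reward from location $k$ onward if only outcomes in $E$ count. Directly from the definition,
$$\begin{aligned}
\Phi_k(E)&\ge\Phi_{k+1}(E)\ge0,\\
\Phi_k(E)&\ge y_k\mathbb P(E\cap B_k)+\Phi_{k+1}(E\cap B_k),\\
\Phi_k(E\cup E')&\le\Phi_k(E)+\Phi_k(E').
\end{aligned}\tag{4}$$
Put $U_{n+1}=1$, $U_k=p_k(y_k+U_{k+1})$ and $\Delta_k=2-U_k$. Then $U_1$ is the reward of the whole sequence under independence, plus $p_1\cdots p_n$. We want to show that $\Phi_1(\Omega)\le1$ implies $U_1\le2$. The induction needs a statement about all events.

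**Lemma 4.** *If $\Phi_1(\Omega)\le1$, then every event $A$ of probability $a$ satisfies*
$$\Phi_1(A)\ge a(a-\Delta_1).$$
*In particular, taking $A=\Omega$, we have $U_1\le2$.*

*Proof.* We use induction on $n$. The case $n=0$ is clear. For $2\le k\le n+1$ the induction hypothesis gives
$$\Phi_k(E)\ge e(e-\Delta_k)\qquad\text{whenever }0\le e\le\mathbb P(E),\tag{5}$$
because the right side is convex in $e$ and vanishes at zero.

Put $t_k=y_k-\Delta_{k+1}$, so that $\Delta_k=2q_k-p_kt_k$. If $q_k=z+\varepsilon$ and $j=e-z$, then expanding both sides shows that
$$y_kj+j(j-\Delta_{k+1})-e(e-\Delta_k)=z^2+2e\varepsilon-t_k\big((1-e)z-e\varepsilon\big).\tag{6}$$
Apply (5), and (6) with $e=1$ and $\varepsilon=0$, to the inequality $1\ge p_ky_k+\Phi_{k+1}(B_k)$. Together with $\Delta_k\le2$, this gives for $1\le k\le n$
$$\Delta_k\ge q_k^2,\qquad -2\le-\Delta_k\le t_k\le q_k(1+1/p_k).\tag{7}$$

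Suppose that the lemma fails for $A$. Write
$$\varphi=\Phi_1(A),\qquad \xi=a-\Delta_1,\qquad d=1-a,\qquad \rho=\Delta_1-q_1^2\ge0 .$$
Then $0\le\varphi<a\xi$, so $a$ and $\xi$ are positive. We first show that $q_1$ and $\rho$ must be small. We then follow the sequence until it has failed on a good part of $A$, and conclude that $\rho$ cannot be small. In Steps 1 and 2 we drop the index from $p_1,q_1,y_1,t_1$.

*Step 1. We have $q<a^2/(1+a)$.*

Put $z=\mathbb P(A\setminus B_1)$, $\varepsilon=q-z\ge0$, $j=a-z$, and
$$m=\mathbb P(A\cup B_1)=p+z=1-\varepsilon,\qquad D=dz-a\varepsilon=ap-j=dq-\varepsilon .$$
By (4) and (5),
$$\varphi\ge j(j+t),\qquad\varphi\ge jy,\qquad\varphi+1\ge m(m+t)-zy.\tag{8}$$
The last inequality comes from $\Phi_2(A\cup B_1)\le\varphi+1-py$. The first inequality and (6) imply $Dt>z^2+2a\varepsilon$. If $D\le0$ then $Dt\le-2D\le2a\varepsilon$, which is impossible. So $D>0$ and $q\ge z>0$.

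Note that $pt=\xi+2q-a$. Since $py\le1$, the last inequality of (8) gives $p\varphi\ge m(\xi-j+q\varepsilon)$. Hence
$$(m-pa)\,\xi<mj .$$
As $m-pa=pd+z>0$, it follows that $j>0$. The first inequality of (8) gives $pa\xi>j\big(\xi+q(1-j)+\varepsilon\big)$. Therefore $dq\,\xi\ge D\xi>qj(1-j)$, and so
$$d\xi>j(d+z).$$
Eliminating $\xi$ leaves $(pd+z)(d+z)<md$, which is equivalent to $z^2<pdj$. Since $D\le z$, we obtain
$$jm-a^2p=pdj-zD>0 .$$
Thus the affine function
$$\ell(\tau)=a^2(a-2q+p\tau)-j(m\tau+m^2-1)$$
is decreasing. Eliminating $y$ from the last two inequalities of (8) gives $a\varphi\ge j(mt+m^2-1)$, so $\ell(t)>0$.

Take $\tau=(z^2+2a\varepsilon)/D$, which lies in $(0,t)$. Then $\ell(\tau)>0$ and $a(a-2q+p\tau)=j(j+\tau)$. Consequently
$$(d-\varepsilon)\tau<aj+1-m^2\le aj+2\varepsilon .$$
Multiply by $z$ and use $D\le z(d-\varepsilon)$. This gives $z^2+2a\varepsilon<z(aj+2\varepsilon)$, that is, $2j\varepsilon<z(aj-z)$. Hence $z<aj\le j$ and $2\varepsilon<aj-z$. We conclude that $q<aj-\varepsilon\le a(a-q)$, as claimed.

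*Step 2. We have*
$$a<\tfrac59,\qquad \rho<a^2\big(1-\tfrac{13}8a\big)<0.057,\qquad \varphi+\rho<0.52\,a.\tag{9}$$

Since $0\le a-q\le\mathbb P(A\cap B_1)$, we may use (4)–(6) with $e=a$, $z=q$ and $\varepsilon=0$. This gives $\varphi\ge a\xi+q^2-dqt$, so $dt>q$. In particular $d>0$, and
$$d\Delta_1<q(2d-p),\qquad 0\le\rho<q(1-pa/d).\tag{10}$$
Hence $pa<d$, which says $aq>2a-1$. With Step 1 this gives $a^3-2a^2-a+1>0$. This polynomial decreases on $[0,1]$ and equals $-1/729$ at $5/9$. So $a<5/9$.

Step 1 also gives $p/d>1+a$. By (10),
$$\rho<a^2\Big(\frac1{1+a}-a\Big)\le a^2\big(1-\tfrac{13}8a\big),$$
where we used $1/(1+a)\le1-5a/8$ on $[0,3/5]$. The last expression is at most $256/4563<0.057$.

Finally, (10) gives $\varphi+\rho<a^2+d\Delta_1-q^2<a^2+q(1-2a)$. If $a\le1/2$, then $q<a^2$ yields $(\varphi+\rho)/a<2a(1-a)\le1/2$. If $u=2a-1>0$, then $q>u/a$ yields
$$\frac{\varphi+\rho}a<\frac12+\frac u2-\frac{u^2}{a^2}\le\frac12+\frac{a^2}{16}<0.52 .$$

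*Step 3. Following the sequence on $A$.*

Put
$$C_i=B_1\cap\dots\cap B_i,\qquad a_i=\mathbb P(A\cap C_i),\qquad Z_i=a-a_i,\qquad Q_i=q_1+\dots+q_i,$$
with $a_0=a$ and $Z_0=Q_0=0$. Let $z_i=a_{i-1}-a_i$ and $\varepsilon_i=q_i-z_i\ge0$. Let $g_i$ be the value of (6) at location $i$ for $e=a_{i-1}$ and $j=a_i$. We write $u^+=\max(u,0)$. By (4) and (5),
$$\varphi\ge\sum_{i\le k}y_ia_i+a_k(a_k-\Delta_{k+1})^+\qquad(1\le k\le n).$$
Telescoping (6) and using $\varphi<a\xi$ turns this into
$$\sum_{i\le k}g_i+a_k(\Delta_{k+1}-a_k)^+<0 .\tag{11}$$

We claim that if $\Delta_i\le3/5$ then
$$g_i\ge\tfrac75a_i\varepsilon_i-z_i^2(1-a_{i-1}-a_i)^+ .\tag{12}$$
The right side of (6) is affine in $t_i$, so by (7) it is enough to check two values. We omit the index $i$. At $t=-3/5$ it is at least $\frac75e\varepsilon$. For $t=q(1+1/p)$, put $D=(1-e)z-e\varepsilon=ep-j$. Then $D\le z(1-e)$ and $D/p\le e-j(1+z)=z(1-j)$. So $tD\le(z+\varepsilon)z(2-e-j)$, and the right side of (6) is at least $2j\varepsilon-z^2(1-e-j)$. This proves (12).

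Suppose that $Z_k=\zeta a$ with $\zeta<1$. Then
$$\sum_{i\le k}z_i^2(1-a_{i-1}-a_i)^+\le Z_k\int_{(1-\zeta)a}^a(1-2u)^+\,du\le \frac{Z_k\,\zeta}{4(2-\zeta)} .$$
Indeed, the integral equals $\zeta a\,(1-(2-\zeta)a)$ for $a\le1/2$, and it does not increase in $a$ beyond $1/2$. If also $\Delta_1,\dots,\Delta_k\le3/5$, we insert (12) in (11) and divide by $a_k$:
$$\tfrac75(Q_k-Z_k)+(\Delta_{k+1}-a_k)^+\le\lambda(\zeta),\qquad\text{where }\ \lambda(\zeta)=\frac{\zeta^2}{4(1-\zeta)(2-\zeta)} .\tag{13}$$
The function $\lambda$ has nonnegative Taylor coefficients, with $\lambda(3/8)=9/260$ and $\lambda(3/4)=9/20$.

We start with $\Delta_1<a<3/5$. As long as $Z_i\le3a/8$, inequality (13) gives
$$Q_i\le\tfrac38\cdot\tfrac59+\tfrac57\cdot\tfrac9{260}<0.24,\qquad Q_i+\Delta_{i+1}\le\tfrac59+\tfrac9{260}<0.6 .$$
The second bound supplies the hypothesis of (13) for the next index. This cannot continue up to $i=n$, because $\Delta_{n+1}=1$.

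From now on, let $k\le n$ be the first index with $Z_k>3a/8$. We have $k\ge2$, since $Z_1\le q_1<a^2/(1+a)<3a/8$. For all $1\le i\le k$ we have shown, using (7), that
$$\Delta_i<0.6,\qquad Q_{i-1}<0.24,\qquad Q_{i-1}+q_i^2<0.6 .\tag{14}$$

*Step 4. Following the sequence on $\Omega$.*

Put $c=1-Q_k$. This is positive, since $Q_k<0.6+q_k-q_k^2$. The union bound gives $\mathbb P(C_i)\ge1-Q_i$, so by (5)
$$T:=\Phi_{k+1}(C_k)-c(c-\Delta_{k+1})\ge0 .$$
By (4) we also have $1\ge\sum_{i\le k}y_i(1-Q_i)+\Phi_{k+1}(C_k)$. Telescope (6) with $e=1-Q_{i-1}$ and $\varepsilon=0$, and use (7). The result is
$$\Delta_1\ge\sum_{i\le k}\gamma_i+T,\qquad\gamma_i=q_i^2\big(1-Q_{i-1}(1+1/p_i)\big).$$
From (14) we obtain three estimates.

- If $q_i\le0.4$, then $\gamma_i\ge0.36\,q_i^2$.
- If $0.4\le q_i\le0.6$, then $\gamma_i\ge q_i^2\big(0.76-0.24/(1-q_i)\big)\ge0.0576$. The middle expression is log-concave and equals $0.0576$ at both endpoints.
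- If $q_i\ge0.6$, then $Q_{i-1}<0.6-q_i^2\le0.6\,p_i$, so $\gamma_i\ge0.36\cdot0.16=0.0576$.

In particular all $\gamma_i\ge0$. Since $\gamma_1=q_1^2$ and $k\ge2$, we have $\rho\ge\gamma_k+T$. By (9) only the first case is possible for $i=k$. Therefore
$$\rho\ge0.36\,q_k^2+T .\tag{15}$$

It remains to show that $T$ is large. If $0\le Z\le Z_k$, then $\mathbb P(A\cup C_k)\ge c+Z$. By (4) and (5),
$$\Phi_{k+1}(C_k)\ge(c+Z)(c+Z-\Delta_{k+1})-\varphi .\tag{16}$$

Suppose first that $Z_k=\zeta a$ with $3/8<\zeta\le3/4$. Take $Z=Z_k$. Then (15), (16) and (13) give
$$\varphi+\rho\ge Z_k\big(2-a-2(Q_k-Z_k)-(\Delta_{k+1}-a_k)\big)\ge a\,\zeta\big(\tfrac{13}9-\tfrac{10}7\lambda(\zeta)\big).$$
The coefficient of $a$ on the right is concave in $\zeta$. It exceeds $0.523$ at $\zeta=3/8$ and $0.6$ at $\zeta=3/4$. This contradicts (9).

Suppose next that $Z_k>3a/4$, and take $Z=3a/4$. The left side of (16) is nonnegative, so the inequality remains true if we multiply its right side by $c/(c+Z)$. Using $\varphi\le a^2$ and $4cZ\le(c+Z)^2$, we find
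$$T\ge cZ-\frac{c\,a^2}{c+Z}\ge cZ-\frac{(c+Z)a^2}{4Z}=\frac5{12}ac-\frac{a^2}4 .$$
Insert this and $c>0.76-q_k$ in (15), and minimize over $q_k$:
$$\rho\ge0.36\,q_k^2+\tfrac5{12}a\,(0.76-q_k)-\tfrac14a^2\ge0.31\,a-\tfrac38a^2 .$$
Together with (9) this gives $0.31<\frac{11}8a-\frac{13}8a^2\le\frac{121}{416}<0.3$. This contradiction completes the proof. ∎

**Theorem 5.** *For every finite poset and every joint distribution, both the OSR game and the CSR game satisfy*
$$V\ge\tfrac12V_{\rm ind}.$$
*For the CSR game the constant $1/2$ is best possible, already on stars.*

*Proof.* Let $y$ be optimal for Hider in the correlated game. In the independent game some search $\sigma$ has reward at least $V_{\rm ind}$ against $y$. Every subsequence of $\sigma$ is a search, so its reward in the correlated game is at most $V$. Lemma 4, applied to $\sigma$ with the weights $y_x/V$, gives $V_{\rm ind}/V\le U_1\le2$. The star above shows that the constant cannot be raised. ∎

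## 5. Further generalizations

**Other restrictions on the search.** The proof of Theorem 5 uses the poset only through the fact that subsequences of searches are searches. So the inequality also holds if, for instance, the number or the total cost of the inspections is limited. Some freedom to skip is necessary. If one location can be reached only by searching another, and the two never succeed together, then $V=0<V_{\rm ind}$.

**Unreliable jobs.** In the scheduling model of Agnetis, Detti, Pranzo and Sodhi [1], a machine earns a reward for each job that it completes and is blocked by the first job that fails. By Lemma 4, whatever the joint distribution of the failures, one can delete jobs from any sequence so that the remainder earns at least half of what the original sequence earns under independence. No reordering is needed. Two jobs with complementary outcomes and rewards $1/p_1$ and $1/p_2$ give the ratio $1/(1+p_1)$, so the constant is again sharp.

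**Gains from correlation.** There is no constant in the other direction. If $X$ is unordered and all $\beta_x$ are the same fair coin, then the OSR game has $V=1/2$, while $V_{\rm ind}\le1/|X|$. This example also shows that the upper bound $(1-Pr(X))/O_X$, stated for certain positively correlated distributions in Section 4 of the arXiv version of [3], does not hold. We have not used that bound.

## 6. Conclusion

A Searcher who knows the joint distribution and may skip locations loses at most half of the value to correlation. In the CSR game her loss can come arbitrarily close to this. In the OSR game the relative loss vanishes as $O_X$ grows, and on an unordered set we have a bound that is attained by uniform rescue sets of a fixed size.

We have not determined the best constant for the OSR game. By Theorem 5 and the example in the introduction it lies between $1/2$ and $2/3$. We also do not claim that the error term in Theorem 3 is optimal. Finally, our proofs construct replies to a given Hider strategy. It would be interesting to find an explicit Searcher strategy that attains the guarantee of Theorem 5.

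## References

1. A. Agnetis, P. Detti, M. Pranzo and M. S. Sodhi, *Sequencing unreliable jobs on parallel machines*, J. Scheduling 12 (2009), 45–54.
2. S. Agrawal, Y. Ding, A. Saberi and Y. Ye, *Price of correlations in stochastic optimization*, Oper. Res. 60 (2012), 150–162.
3. J.-T. Brethouwer and R. Fokkink, *Search and Rescue on a poset*, arXiv:2312.06622.
4. I. Caragiannis, N. Gravin, P. Lu and Z. Wang, *Relaxing the independence assumption in sequential posted pricing, prophet inequality, and random bipartite matching*, Proc. WINE 2021.
5. A. Gupta, J. Hu, G. Kehne and R. Levin, *Pairwise-independent contention resolution*, arXiv:2406.15876.
6. L. Hellerstein and T. Lidbetter, *A game theoretic approach to a problem in polymatroid maximization*, arXiv:2104.10236.
7. T. P. Hill and R. P. Kertz, *A survey of prophet inequalities in optimal stopping theory*, Contemp. Math. 125 (1992), 191–207.
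8. T. Lidbetter, *Search and rescue in the face of uncertain threats*, European J. Oper. Res. 285 (2020), 1153–1160.
9. T. Lidbetter and Y. Xie, *The search and rescue game on a cycle*, arXiv:2208.00482.
10. M. Yao, T. Lidbetter and M. Baykal-Gürsoy, *Quiz show games: searching with bimodal hiding*, arXiv:2607.12867.
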